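# Indefinite linear quadratic control of mean-field backward stochastic evolution equations with unbounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic (LQ) control of a well-posed mean-field backward stochastic evolution equation in a Hilbert space. The coefficients are deterministic, and the weights are bounded and may be indefinite. The semigroup is arbitrary, and both the control and the martingale integrand may act through admissible unbounded operators. We prove that the running cost is uniformly convex on all intervals $[s,T]$, with a common constant, if and only if two operator Riccati equations have a regular stabilizing solution. Under this condition and a positivity condition on the initial weight, we obtain the optimal control and optimal cost explicitly. The stabilizing requirement cannot be omitted in general. It is automatic when only the generator is unbounded. In that case, uniform convexity of the cost functional on $[0,T]$ alone is equivalent to regular solvability after an explicit change of weights. In finite dimensions, this last result corrects a theorem of Wang and Zhang, to which we give a counterexample.

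## 1. Introduction

LQ control of backward stochastic differential equations (BSDEs) arises when a random terminal target must be met at least cost. Lim and Zhou [1] solved the problem for deterministic coefficients and definite weights. Li, Sun and Xiong [3] added mean-field terms and obtained two Riccati equations, as Yong [2] had for forward systems. Random coefficients, again with definite weights, are treated in [4,5].

Indefinite weights were introduced for forward systems by Chen, Li and Zhou [6]. Sun, Li and Yong [7] showed that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation. For BSDEs, solvability of the Riccati equation under uniform convexity is due to Sun, Wu and Xiong [8]; see [9] for nonhomogeneous problems. The work closest to ours is that of Wang and Zhang [10]. For mean-field BSDEs in $\mathbb R^n$, their Theorems 3.3, 3.4 and 4.1 assert an equivalence between uniform convexity and solvability of two Riccati equations, together with formulas for the optimal control and cost.

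These results do not cover backward stochastic partial differential equations. Backward evolution equations go back to Hu and Peng [11], and Meng and Shi [12] give optimality conditions for their control. Indefinite Riccati theory in Hilbert spaces has been developed for forward systems with bounded control operators [13,14]. We know of no counterpart for backward systems.

There are two obstacles. First, the proofs in [8–10] solve the state equation forward in time and penalize its terminal value. This is impossible for the backward heat equation. Second, if the martingale integrand $Z$ enters through a term such as $\partial_xZ$, the nonlinear part of the Riccati equation is not small on short intervals. Even local solvability can then fail (Example 5.2).

This paper treats well-posed equations with deterministic coefficients, an arbitrary $C_0$-semigroup, admissible input operators and bounded weights. Its contributions are the following.

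(i) Theorem 3.1 shows that uniform convexity of the running cost on all intervals $[s,T]$, with a common constant, is equivalent to the existence of a regular stabilizing Riccati solution. Under this condition, Theorem 3.2 identifies the initial weights that preserve uniform convexity and gives the optimal control and cost for them. Boundary control and first-order terms in $Z$ are allowed.

(ii) We give conditions under which every regular solution is stabilizing (Corollary 4.1). Example 5.2 shows that, in general, a regular solution does not imply uniform convexity, in contrast to the finite-dimensional case.

(iii) If only the generator is unbounded, uniform convexity on $[0,T]$ alone suffices after a change of weights (Theorem 4.1). Such a change is needed even in dimension one: Example 5.1 disproves [10, Theorem 3.3] as stated. For boundary control, uniform convexity on $[0,T]$ alone does not suffice (Example 5.3).

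The proof builds the Riccati solution one Wiener chaos at a time, and never reverses time. We borrow admissibility from [15,16], solutions by transposition from [17], and the triangular chaos system from [18]. Monotone Riccati iterations go back to [19], stabilizing solutions play a similar role in stochastic $H^\infty$ theory [20], and the change of weights follows [8,10,21].

Section 2 formulates the problem. Section 3 constructs the Riccati solution and the optimal control. Section 4 proves the converse statements. Section 5 contains the examples, and Section 6 concludes.

## 2. Problem formulation and preliminaries

All Hilbert spaces are real and separable. Let $W=(W_i)$ be a finite or countable family of independent Brownian motions with augmented natural filtration $\mathbb F$. Thus $\mathcal F_0$ is trivial. The state space is $H$, the control space is $U$, and martingale integrands take values in $\mathcal H=\bigoplus_iH$. Operators on $H$ act on $\mathcal H$ componentwise.

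Processes on $[s,T]$ are progressively measurable and square integrable. We write $\langle\cdot,\cdot\rangle_s=\mathbb E\int_s^T\langle\cdot,\cdot\rangle dt$, and $\|\cdot\|$ for the $L^2$ norm of a process or random variable. Coefficients are deterministic, bounded, strongly measurable operator functions. The notation $P\gg0$ means $P(t)\ge\delta I$ a.e. for some $\delta>0$. Constants $K$ do not depend on $s$.

For two coefficients $P,\widehat P$ we put $\widetilde P=P+\widehat P$ and
$$\mathbf Py=Py+\widehat P\,\mathbb Ey=P(y-\mathbb Ey)+\widetilde P\,\mathbb Ey .$$
Products and adjoints of bold operators are computed on $P$ and $\widetilde P$ separately.

Let $-A_0$ generate a $C_0$-semigroup $\mathbb T$ on $H$, and let $H_1=\operatorname{dom}A_0^*$ with the graph norm. Let $D$ be bounded from a Hilbert space $E$ into the dual space $H_1'\supset H$. Throughout, $D$ is *admissible*:
$$\int_0^T|D^*\mathbb T(t)^*x|^2dt\le\kappa^2|x|^2,\qquad x\in H_1.\tag{2.1}$$
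Replacing $E$ by $H\times E$ and $D$ by $(I,D)$, we may assume that $D\iota=I$ for a bounded $\iota:H\to E$.

Let $\Psi_t:H\to L^2(0,T;E)$ be the bounded extension of
$$(\Psi_tx)(r)=1_{\{r>t\}}D^*\mathbb T(r-t)^*x .$$
Since $\Psi_t$ is $\Psi_0$ followed by a translation, both $\Psi_t$ and $\Psi_t^*$ are strongly continuous in $t$.

The *forward process* on $[s,T]$ with data $(x,a,c)$, where $x\in L^2(\mathcal F_s;H)$, is
$$X(t)=\mathbb T(t-s)^*x+\int_s^t\mathbb T(t-r)^*a\,dr+\int_s^t\mathbb T(t-r)^*c\,dW.\tag{2.2}$$
For $H_1$-valued data put $\xi=D^*X$. By (2.1), Minkowski's inequality and the Itô isometry,
$$\|\xi\|\le\kappa\big(\|x\|+\sqrt{T-s}\,\|a\|+\|c\|\big).\tag{2.3}$$
Hence the *output* $\xi$ is defined for all data by density, and $\iota^*\xi=X$. The restriction of $X$ to $[t,T]$ has data $(X(t),a,c)$ and the restricted output.

We call $(Y,Z)$ the *backward process* with data $(\zeta,e)$, and write
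$$dY=(A_0Y+De)dt+Z\,dW,\qquad Y(T)=\zeta,\tag{2.4}$$
if, for every $s$ and every forward process on $[s,T]$,
$$\mathbb E\langle X(T),\zeta\rangle-\mathbb E\langle x,Y(s)\rangle=\langle\xi,e\rangle_s+\langle a,Y\rangle_s+\langle c,Z\rangle_s.\tag{2.5}$$
There is exactly one such pair. Taking $a=c=0$ gives
$$Y(s)=\mathbb E[\mathbb T(T-s)\zeta-\Psi_s^*e\mid\mathcal F_s].$$
The terms in $a$ then agree by Fubini's theorem, and the Riesz theorem determines $Z$ from the terms in $c$. Moreover,
$$\sup_t\|Y(t)\|+\|Z\|\le K(\|\zeta\|+\|e\|).$$
The restriction to $[s,T]$ depends only on $\zeta$ and $e|_{[s,T]}$. For $D=I$, this is the usual mild solution [11,17].

**Lemma 2.1.** (i) *Let $\Theta$ be a selfadjoint coefficient on $E$ and let $\Sigma(t)=\Psi_t^*\Theta\Psi_t$. For every forward process, $(\Sigma X,\Sigma c)$ is the backward process with data $(0,\iota\Sigma a-\Theta\xi)$.*

(ii) *If a backward process has $Y\equiv0$, then $Z=0$.*

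*Proof.* (i) By (2.5), we must show that any two forward processes on an interval $[s,T]$ satisfy
$$\langle\Theta\xi,\xi'\rangle_s=\mathbb E\langle\Sigma(s)x,x'\rangle+\langle\Sigma a,X'\rangle_s+\langle\Sigma X,a'\rangle_s+\langle\Sigma c,c'\rangle_s.\tag{2.6}$$
By density we may take $H_1$-valued data. For fixed $t$, the process $m(r)=D^*\mathbb T(t-r)^*X(r)$ on $[s,t]$ has differential $D^*\mathbb T(t-r)^*(a\,dr+c\,dW)$, and $m(t)=\xi(t)$. Apply Itô's formula in $r$ to $\langle\Theta(t)m(r),m'(r)\rangle$, take expectations and integrate in $t$. Fubini's theorem gives (2.6).

(ii) Take $X=mh$, where $h\in\operatorname{dom}(A_0^*)^2$ and $m$ is scalar, with $m(s)=0$ and $dm=\mu\,dt+\phi\,dW$. Then (2.5) reads
$$\langle mD^*h,e\rangle_s+\langle\phi h,Z\rangle_s=0 .$$
The processes $m$ with $\phi=0$ are dense, so $\langle D^*h,e\rangle=0$. Hence $Z=0$. ∎

Write $y^j$ for the projection of $y$ onto the $j$-th Wiener chaos, and say that $y$ has *order* $j$ if $y=y^j$. These projections preserve adaptedness and commute with deterministic operators. Stochastic integration raises the order by one. Consequently, with $c^{-1}=Z^{-1}=0$:

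- $X^j$ is the forward process with data $(x^j,a^j,c^{j-1})$;
- $(Y^j,Z^{j-1})$ is the backward process with data $(\zeta^j,e^j)$;
- $\mathbf P$ acts as $\widetilde P$ on order $0$ and as $P$ on all higher orders.

Given coefficients $A,\widehat A:H\to E$ and $C,\widehat C:\mathcal H\to E$, consider the backward and forward equations defined by
$$e=\mathbf AY+\mathbf CZ+f,\tag{2.7}$$
$$a=-\mathbf A^*\xi+a_0,\qquad c=-\mathbf C^*\xi+c_0.\tag{2.8}$$
Let $\mathcal O_s(a,c)$ be the output on $[s,T]$ when $x=0$, and put $\mathcal K_s=I+(\mathbf A,\mathbf C)^*\mathcal O_s$. The backward process with data $(0,e)$ is $-\mathcal O_s^*e$. Thus (2.8) is a linear equation for $(a,c)$ with operator $\mathcal K_s$, and (2.7) is one for $(Y,Z)$ with operator $\mathcal K_s^*$.

We call $(\mathbf A,\mathbf C)$ *well posed* if the operators $\mathcal K_s$, $0\le s<T$, have uniformly bounded inverses. Both equations are then uniquely solvable on each $[s,T]$, with bounds independent of $s$.

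**Lemma 2.2.** *The pair $(\mathbf A,\mathbf C)$ is well posed if, for some $\delta>0$ and $\theta\in(0,1)$,*
$$\int_t^{(t+\delta)\wedge T}|C(r)^*(\Psi_tx)(r)|^2dr\le\theta^2|x|^2\qquad\text{for all }t,x.\tag{2.9}$$

*Proof.* Work on an interval of length $\ell\le\delta$. The output generated by $c$ has mean zero. Therefore the map $(a,c)\mapsto(a',c')=(\mathbf A^*\xi,\mathbf C^*\xi)$, with $x=0$, satisfies
$$\|a'\|\le K(\sqrt\ell\,\|a\|+\|c\|),\qquad\|c'\|\le K\sqrt\ell\,\|a\|+\theta\|c\|.$$
Choose $\nu>0$ with $\nu K+\theta<1$. For small $\ell$, the map is a contraction in the norm $\nu\|a\|+\|c\|$. We solve (2.8) successively on finitely many such intervals. ∎

In particular, $(\mathbf A,0)$ is always well posed. For this pair, uniqueness shows that different orders do not interact.

Consider the controlled equation
$$dY=\big[A_0Y+D(\mathbf AY+\mathbf Bu+\mathbf CZ+f)\big]dt+Z\,dW,\qquad Y(T)=\zeta.\tag{2.10}$$

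**Assumption A1.** $B,\widehat B:U\to E$ are coefficients, $(\mathbf A,\mathbf C)$ is well posed, $\zeta\in L^2(\mathcal F_T;H)$, and $f$ is an $E$-valued process.

Put $v=(Z,u)$ and $L=(C,B)$, and define
$$\mathcal Q_s(Y,v)=\langle\mathbf QY,Y\rangle_s+2\langle\mathbf Sv,Y\rangle_s+\langle\mathbf Rv,v\rangle_s,$$
$$J(\zeta;u)=\tfrac12\langle GY(0),Y(0)\rangle+\langle g,Y(0)\rangle+\tfrac12\mathcal Q_0(Y,v)+\langle q,Y\rangle_0+\langle\rho,v\rangle_0 .$$
One initial weight is enough, since $Y(0)$ is deterministic.

**Assumption A2.** $Q$, $S=(S_1,S_2)$, $R=\begin{pmatrix}R_{11}&R_{12}\\R_{12}^*&R_{22}\end{pmatrix}$ and their hatted versions are coefficients. The operators $Q,\widehat Q,R,\widehat R,G$ are bounded and selfadjoint, $g\in H$, and $q,\rho$ are processes.

**Problem (BLQ).** Minimize $J(\zeta;u)$ over $u\in L^2_{\mathbb F}(0,T;U)$.

The problem of [10] is the case $H=E=\mathbb R^n$, $A_0=0$, $D=I$, with one Brownian motion.

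A *homogeneous pair* on $[s,T]$ is a solution $(Y,v)$ of (2.10) with $\zeta=0$ and $f=0$. For such pairs write
$$Y(s)=\mathcal T_su,\qquad\mathcal Q_s(Y,v)=\langle\mathcal R_su,u\rangle_s,$$
with $\mathcal R_s$ selfadjoint. The functional $J$ is *uniformly convex* if $\mathcal R_0+\mathcal T_0^*G\mathcal T_0\gg0$. The following related condition is the one that the Riccati equations characterize.

**Assumption A3.** There is $\alpha>0$ such that $\mathcal R_s\ge\alpha I$ for all $s\in[0,T)$.

Under A1–A3 we may decrease $\alpha$ so that all homogeneous pairs satisfy
$$\mathcal Q_s(Y,v)\ge\alpha\big(\|v\|^2+\|Y(s)\|^2\big).\tag{2.11}$$

The *optimality system* on $[s,T]$ consists of (2.10) and a forward process with $X(s)=x$ and
$$a=-(\mathbf A^*\xi+\mathbf QY+\mathbf Sv+q),\qquad(c,0)=-(\mathbf L^*\xi+\mathbf S^*Y+\mathbf Rv+\rho).\tag{2.12}$$

**Lemma 2.3.** *Let A1–A2 hold. Solutions of the optimality system correspond bijectively to critical points of*
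$$u\mapsto\tfrac12\mathcal Q_s(Y,v)+\langle q,Y\rangle_s+\langle\rho,v\rangle_s-\mathbb E\langle x,Y(s)\rangle .$$
*Under A3 there is exactly one solution. The norms of $Y,v,a,c$ are then at most $K$ times the norm of $(x,\zeta,f,q,\rho)$.*

*Proof.* Given $u$, all of (2.12) except the $U$-component of its second equation has the form (2.8), and so determines $X$. Let $w$ be the $U$-component of $\mathbf L^*\xi+\mathbf S^*Y+\mathbf Rv+\rho$. For a homogeneous pair $(Y',v')$, (2.5) gives
$$\langle w,u'\rangle_s=\langle\mathbf QY+\mathbf Sv+q,Y'\rangle_s+\langle\mathbf S^*Y+\mathbf Rv+\rho,v'\rangle_s-\mathbb E\langle x,Y'(s)\rangle .$$
So $w$ is the gradient of the functional. Its Hessian is $\mathcal R_s$, and the remaining claims follow from A1 and A3. ∎

Under A3, put $\mathcal V_s=\mathcal T_s\mathcal R_s^{-1}\mathcal T_s^*$. If $x$ is the only nonzero datum, the solution of the optimality system has $Y(s)=\mathcal V_sx$. Also
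$$\mathbb E\langle\mathcal V_sx,x\rangle=\max\big\{2\mathbb E\langle x,Y(s)\rangle-\mathcal Q_s(Y,v):(Y,v)\text{ homogeneous}\big\}.\tag{2.13}$$

## 3. Riccati equations and the optimal control

### 3.1. The Riccati equations and the main theorem

On $\mathcal H\times U$ let $I_0=\operatorname{diag}(I,0)$. For a coefficient $\Sigma\ge0$ on $H$, let $\Gamma=\operatorname{diag}(\Sigma,I)$. We call $\Sigma$ *regular* if
$$I_0+\Gamma^{1/2}R\,\Gamma^{1/2}\gg0,\qquad I_0+\Gamma^{1/2}\widetilde R\,\Gamma^{1/2}\gg0.\tag{3.1}$$
This forces $R_{22},\widetilde R_{22}\gg0$. For regular $\Sigma$, put
$$M(\Sigma)=\Gamma^{1/2}(I_0+\Gamma^{1/2}R\,\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$
For any selfadjoint coefficients $\Sigma$ and $M$, put
$$N(\Sigma)=L+\iota\Sigma S,\qquad\Theta(\Sigma,M)=N(\Sigma)MN(\Sigma)^*-A\Sigma\iota^*-\iota\Sigma A^*-\iota\Sigma Q\Sigma\iota^*.$$
Define $\widetilde M,\widetilde N,\widetilde\Theta$ in the same way from the tilded coefficients. The Riccati equations are
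$$\Upsilon(t)=\Psi_t^*\,\Theta\big(\Upsilon,M(\Upsilon)\big)\Psi_t,\qquad\widetilde\Upsilon(t)=\Psi_t^*\,\widetilde\Theta\big(\widetilde\Upsilon,\widetilde M(\Upsilon)\big)\Psi_t,\qquad0\le t\le T.\tag{3.2}$$
For $A_0=0$ and $D=I$, the first equation reads
$$\dot\Upsilon=A\Upsilon+\Upsilon A^*+\Upsilon Q\Upsilon-(L+\Upsilon S)M(\Upsilon)(L+\Upsilon S)^*,\qquad\Upsilon(T)=0 .$$
If also $Q,\widetilde Q,R_{12},\widetilde R_{12}$ vanish, (3.2) is the system of [10].

A *regular solution* is a strongly continuous nonnegative pair $(\Upsilon,\widetilde\Upsilon)$ that satisfies (3.2), with $\Upsilon$ regular. It defines bold operators $\boldsymbol\Upsilon,\mathbf M,\mathbf N$ through the pairs $(\Upsilon,\widetilde\Upsilon)$, $(M(\Upsilon),\widetilde M(\Upsilon))$ and $(N(\Upsilon),\widetilde N(\widetilde\Upsilon))$. It is *stabilizing* if the pair
$$\mathbf A_\Upsilon=\mathbf A+\iota\boldsymbol\Upsilon\mathbf Q-\mathbf{NMS}^*,\qquad\mathbf C_\Upsilon\beta=\mathbf N(I-\mathbf{MR})(\beta,0)\tag{3.3}$$
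is well posed.

**Theorem 3.1.** *Let A1–A2 hold. The following statements are equivalent.*

(a) *Assumption A3 holds.*

(b) *System (3.2) has a regular stabilizing solution.*

(c) *For some $\varepsilon>0$, system (3.2) with $R_{22},\widetilde R_{22}$ replaced by $R_{22}-\varepsilon I,\widetilde R_{22}-\varepsilon I$ has a regular solution.*

*In this case the stabilizing solution is unique, it is the smallest regular solution, and $\boldsymbol\Upsilon(s)=\mathcal V_s$ for all $s<T$.*

The consequences of (a) are proved in this section, and the converses in Section 4. We begin with some algebra.

**Lemma 3.1.** *Let $\Sigma$ be regular. The following statements hold, as do their tilded versions.*

(i) *For each $p$, the equations $v=(\Sigma c,u)$ and $p+Rv=-(c,0)$ have a unique solution $(c,u)$. It satisfies $v=-M(\Sigma)p$.*

(ii) *For small $\varepsilon>0$, $\Sigma+\varepsilon I$ is regular and*
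$$M(\Sigma+\varepsilon I)^{-1}=R+\operatorname{diag}\big((\Sigma+\varepsilon I)^{-1},0\big).$$
*Moreover, $M(\Sigma+\varepsilon I)\to M(\Sigma)$ uniformly as $\varepsilon\to0$.*

(iii) *If $\Sigma'\ge\Sigma$ is regular, then $M(\Sigma')\ge M(\Sigma)$.*

*Proof.* Put $R'=R+I_0-I$. Then $I_0+\Gamma^{1/2}R\Gamma^{1/2}=I+\Gamma^{1/2}R'\Gamma^{1/2}$, so $M=M(\Sigma)$ satisfies
$$M=\Gamma-\Gamma R'M=\Gamma-MR'\Gamma .$$
Hence $I+R'\Gamma$ has the inverse $I-R'M$, and $\Gamma(I-R'M)=M$. The equations in (i) say that $(I+R'\Gamma)(c,u)=-p$ and $v=\Gamma(c,u)$. This proves (i).

Statement (ii) follows from the definition of $M$ and the bound $|(\Sigma+\varepsilon I)^{1/2}-\Sigma^{1/2}|\le\sqrt\varepsilon$. It implies (iii), because inversion reverses the order of positive operators. ∎

We shall use Lemma 2.1(i) in the following form. If $\Sigma(t)=\Psi_t^*\Theta(\Sigma,M)\Psi_t$ on $[s,T]$ and $X$ is a forward process, then $(\Sigma X,\Sigma c)$ is the backward process with $\zeta=0$ and
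$$e=A\Sigma X-N(\Sigma)Mp+\iota\Sigma(a+A^*\xi+Q\Sigma X),\qquad p=N(\Sigma)^*\xi.\tag{3.4}$$
For a regular solution, apply this to $X-\mathbb EX$ and to $\mathbb EX$. It follows that $(\boldsymbol\Upsilon X,\Upsilon c)$ satisfies (3.4) with bold operators.

### 3.2. Construction by Wiener chaos

**Proposition 3.1.** *Under A1–A3, system (3.2) has a regular solution such that*
$$\mathbb E\langle\boldsymbol\Upsilon(s)x,x\rangle\le\mathbb E\langle\mathcal V_sx,x\rangle\tag{3.5}$$
*for every $s<T$ and every $x\in L^2(\mathcal F_s;H)$ of a single order.*

*Proof.* Call a coefficient $\Sigma\ge0$ *realizable* if it has the following property. For every $s$, every $j\ge0$ and every process $c$ of order $j$ on $[s,T]$, there is a pair $(Y,v)$, $v=(Z,u)$, with components only in orders greater than $j$, such that

- $(Y,Z+\Sigma c)$ is the backward process with data $(0,AY+Lv)$;
- $\mathcal Q_s(Y,v)=\langle\Sigma c,c\rangle_s$.

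We call $(Y,v)$ a *completion* of $c$. Clearly $\Sigma=0$ is realizable. In Steps 1–3 we fix a realizable $\Sigma$.

*Step 1: $\Sigma$ is regular, with a bound independent of $\Sigma$.* Fix $s>0$ and a vector $\pi=(c_0,u_0)$, and let $\vartheta=W_1(s)/\sqrt s$. Put
$$c=\vartheta1_{[s,s+\varepsilon]}c_0,\qquad v^\circ=\vartheta1_{[s,s+\varepsilon]}\Gamma\pi .$$
Let $Y^\circ$ solve (2.7) on $[s,T]$ for the pair $(\mathbf A,0)$, with $\zeta=0$ and $f=\mathbf Lv^\circ$. It equals $\vartheta$ times a deterministic function, and its martingale integrand is zero. It vanishes after $s+\varepsilon$, and $\sup_t\|Y^\circ(t)\|=O(\sqrt\varepsilon)$.

Adding a completion of $c$ to $(Y^\circ,v^\circ)$ gives a homogeneous pair. By orthogonality of the orders and (2.11),
$$\int_s^{s+\varepsilon}\big(\langle\Sigma c_0,c_0\rangle+\langle(R-\alpha I)\Gamma\pi,\Gamma\pi\rangle\big)dt\ge-O(\varepsilon^{3/2}).$$
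Put $P=I_0+\Gamma^{1/2}R\Gamma^{1/2}$. Lebesgue differentiation, for a countable dense set of $\pi$, gives $P\ge\alpha\Gamma$ on $\overline{\operatorname{ran}\Gamma}$ for a.e. $t$. This subspace reduces $P$, and $P=I$ on $\ker\Gamma$. So $P\ge\alpha\Gamma$ on the whole space.

We also have $P\ge I-b\Gamma$, where $b=1+\sup_t|R(t)|$. Combining the two inequalities,
$$P\ge\frac{\alpha}{\alpha+b}\,I .$$
The same argument with $\vartheta=1$ treats $\widetilde R$.

*Step 2: an a priori bound.* Freeze $M=M(\Sigma)$, and suppose that a selfadjoint $\Sigma'$ solves
$$\Sigma'(t)=\Psi_t^*\Theta(\Sigma',M)\Psi_t\tag{3.6}$$
on $[s,T]$. Let $j\ge1$, let $x$ have order $j$, and let $c$ have order $j-1$. By Lemma 2.2 there is a forward process of order $j$ with data $(x,a,c)$, where
$$a=-(A^*\xi+QY^\circ+Sv^\circ),\qquad Y^\circ=\Sigma'X,\qquad v^\circ=-Mp,\qquad p=N(\Sigma')^*\xi .$$
By (3.4), $(Y^\circ,\Sigma'c)$ is the backward process with data $(0,AY^\circ+Lv^\circ)$.

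By Lemma 3.1(i), $v^\circ=(\Sigma c^\circ,u^\circ)$ and $p+Rv^\circ=-(c^\circ,0)$, with $c^\circ$ of order $j$. Apply (2.5) to $X$ and $Y^\circ$, and use $L^*\xi=p-S^*Y^\circ$. This gives
$$\mathcal Q_s(Y^\circ,v^\circ)+\langle\Sigma c^\circ,c^\circ\rangle_s=\mathbb E\langle\Sigma'(s)x,x\rangle+\langle\Sigma'c,c\rangle_s .$$
Add a completion of $c^\circ$ to $(Y^\circ,v^\circ)$. The sum $(Y,v)$ has components only in orders at least $j$. The pair $(Y,Z+\Sigma'c)$ is the backward process with data $(0,AY+Lv)$, and
$$Y^j(s)=\Sigma'(s)x,\qquad\mathcal Q_s(Y,v)=\mathbb E\langle\Sigma'(s)x,x\rangle+\langle\Sigma'c,c\rangle_s.\tag{3.7}$$

For $c=0$ the pair is homogeneous, so (2.11) gives $\mathbb E\langle\Sigma'(s)x,x\rangle\ge\alpha\|\Sigma'(s)x\|^2$. Taking $x=\vartheta x_0$ with $x_0\in H$, we obtain
$$0\le\Sigma'(s)\le\alpha^{-1}I\tag{3.8}$$
for $s>0$. The case $s=0$ follows by strong continuity.

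With $j=0$ and $c=0$, the same argument proves (3.7) and (3.8) for a solution $\widetilde\Sigma'$ of the tilded equation (3.6), in which $\widetilde M(\Sigma)$ is frozen.

*Step 3: global solvability of (3.6).* Suppose that $\Sigma'$ is known on $[s_0,T]$; initially $s_0=T$. For $t<s_0$, the equation reads
$$\Sigma'(t)=\mathbb T(s_0-t)\Sigma'(s_0)\mathbb T(s_0-t)^*+\Psi_t^*1_{[t,s_0]}\Theta(\Sigma',M)\Psi_t .$$
Each term of $\Theta$ that involves $\Sigma'$ has $\iota$ on its left or $\iota^*$ on its right. Moreover, $1_{[t,s_0]}\iota^*\Psi_t$ has norm at most $K\sqrt{s_0-t}$. By (2.1) and (3.8), the remaining terms are bounded independently of $s_0$.

The right side is therefore a contraction on a ball of selfadjoint strongly continuous functions on $[(s_0-\ell)\vee0,s_0]$, in the supremum norm, with $\ell$ independent of $s_0$. After finitely many steps we obtain $\Sigma'$ on $[0,T]$. The same holds for $\widetilde\Sigma'$. Step 2 with $x=0$ shows that $\Sigma'$ is realizable.

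*Step 4: passage to the limit.* Put $\Upsilon_0=0$, and let $(\Upsilon_{k+1},\widetilde\Upsilon_{k+1})$ be the pair $(\Sigma',\widetilde\Sigma')$ obtained from $\Sigma=\Upsilon_k$.

We need a comparison principle. Let $\Sigma_1,\Sigma_2$ solve (3.6) with $M_1\le M_2$, and put $\Delta=\Sigma_2-\Sigma_1$. For a bounded coefficient $F$,
$$\Theta(\Sigma_2,M_2)-\Theta(\Sigma_1,M_1)=N(\Sigma_1)(M_2-M_1)N(\Sigma_1)^*+\iota\Delta F+F^*\Delta\iota^*.$$
Apply (2.6) to $\Delta$ and the deterministic forward process with $a=F\xi$ and $c=0$. This gives
$$\langle\Delta(s)x,x\rangle=\big\langle(M_2-M_1)N(\Sigma_1)^*\xi,N(\Sigma_1)^*\xi\big\rangle_s\ge0 .$$

By Lemma 3.1(iii) and induction, both sequences increase. By (3.8), they converge strongly at every $t$, to limits $\Upsilon$ and $\widetilde\Upsilon$. The square roots converge strongly as well. Step 1 then shows that $\Upsilon$ is regular, and that $M(\Upsilon_k)\to M(\Upsilon)$ and $\widetilde M(\Upsilon_k)\to\widetilde M(\Upsilon)$ strongly and boundedly for a.e. $t$.

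Dominated convergence in $L^2(0,T;E)$ gives (3.2), which in turn implies strong continuity. Finally, insert the pair from (3.7), with $c=0$, into (2.13) and let $k\to\infty$. This proves (3.5). ∎

The reverse inequality holds for every regular solution and does not need A3.

**Proposition 3.2.** *Let A1–A2 hold and let $(\Upsilon,\widetilde\Upsilon)$ be a regular solution. For every homogeneous pair on $[s,T]$ and every $x\in L^2(\mathcal F_s;H)$,*
$$\mathcal Q_s(Y,v)\ge\mathbb E\big[2\langle x,Y(s)\rangle-\langle\boldsymbol\Upsilon(s)x,x\rangle\big].$$

*Proof.* By density, assume that $u$ and $x$ have no components above order $k$. Then $Y^j=0$ for $j>k$, and $Z^j=0$ for $j\ge k$. Indeed, start from $Z^k=0$ and solve (2.7) for the pair $(\mathbf A,0)$ with $f=\mathbf Lv^j$, for $j=k,\dots,0$. This gives $(Y^j,Z^{j-1})$, and the sum is the state by uniqueness.

Put
$$\phi_j=\mathbb E\big[2\langle x^j,Y^j(s)\rangle-\langle\boldsymbol\Upsilon(s)x^j,x^j\rangle\big],\qquad\psi_j(c)=2\langle c,Z^j\rangle_s-\langle\Upsilon c,c\rangle_s .$$
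We prove by downward induction that
$$\sum_{i\ge j}\big(\mathcal Q_s(Y^i,v^i)-\phi_i\big)\ge\psi_{j-1}(c)\qquad\text{for all }c\text{ of order }j-1.\tag{3.9}$$
For $j=0$, where $c=0$, this is the assertion. For $j=k+1$ it holds because $Z^k=0$ and $\Upsilon\ge0$.

Assume (3.9) for $j+1$. Given $c$, let $X$ be the forward process of order $j$ with data $(x^j,a,c)$, where
$$a=-\mathbf A^*\xi-\mathbf Sv^j-\tfrac12\mathbf Q(Y^j+\boldsymbol\Upsilon X).$$
It exists by Lemma 2.2. Put $p=\mathbf N^*\xi$. Applying (2.5) to $X$ and $2Y^j-\boldsymbol\Upsilon X$, and using (3.4), we get
$$\begin{aligned}-\phi_j={}&\psi_{j-1}(c)+2\langle a+\mathbf A^*\xi,Y^j-\boldsymbol\Upsilon X\rangle_s+2\langle\mathbf L^*\xi,v^j\rangle_s\\&+\langle\mathbf Mp,p\rangle_s-\langle\mathbf Q\boldsymbol\Upsilon X,\boldsymbol\Upsilon X\rangle_s .\end{aligned}$$
By the choice of $a$, this becomes
$$\mathcal Q_s(Y^j,v^j)-\phi_j-\psi_{j-1}(c)=\langle\mathbf Rv^j,v^j\rangle_s+2\langle p,v^j\rangle_s+\langle\mathbf Mp,p\rangle_s .$$

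Add the induction hypothesis with $c'=(\Upsilon+\varepsilon I)^{-1}Z^j$, for which $\psi_j(c')\ge\langle(\Upsilon+\varepsilon I)^{-1}Z^j,Z^j\rangle_s$. Let $\mathbf M_\varepsilon$ be formed from $\Upsilon+\varepsilon I$. By Lemma 3.1(ii), the left side of (3.9) minus its right side is at least
$$\langle\mathbf M_\varepsilon^{-1}v^j,v^j\rangle_s+2\langle p,v^j\rangle_s+\langle\mathbf Mp,p\rangle_s\ge\langle(\mathbf M-\mathbf M_\varepsilon)p,p\rangle_s .$$
Since $p$ does not depend on $\varepsilon$, the last term tends to zero. ∎

### 3.3. Decoupling, optimal control and optimal cost

Fix a regular solution and consider the backward equation
$$d\eta=\big[A_0\eta+D(\mathbf A_\Upsilon\eta+\mathbf C_\Upsilon\beta+f+\iota\boldsymbol\Upsilon q-\mathbf{NM}\rho)\big]dt+\beta\,dW,\qquad\eta(T)=\zeta.\tag{3.10}$$
Put $\bar\beta=(\beta,0)$ and $h=\mathbf S^*\eta+\mathbf R\bar\beta+\rho$. Consider also the forward equation with $X(s)=x$ and
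$$a=-\mathbf A_\Upsilon^*\xi-\mathbf Q\eta-\mathbf S(\bar\beta-\mathbf Mh)-q,\qquad(c,0)=-(I-\mathbf{RM})(\mathbf N^*\xi+h).\tag{3.11}$$
By Lemma 3.1(i), the $U$-component of the last expression vanishes automatically. So (3.10) and (3.11) have the forms (2.7) and (2.8) for the pair (3.3).

**Lemma 3.2.** *The substitution*
$$Y=\boldsymbol\Upsilon X+\eta,\qquad(Z,u)=\bar\beta-\mathbf M(\mathbf N^*\xi+h)\tag{3.12}$$
*is a bijection between solutions of (3.10)–(3.11) and solutions of the optimality system.*

*Proof.* Given a solution of the optimality system, put $\eta=Y-\boldsymbol\Upsilon X$, $\beta=Z-\Upsilon c$ and $p=\mathbf N^*\xi$. The second equation of (2.12) says
$$p+h+\mathbf R(v-\bar\beta)=-(c,0),\qquad v-\bar\beta=(\Upsilon c,u).$$
By Lemma 3.1(i), this is equivalent to the second equations of (3.11) and (3.12). The two formulas for $a$ then coincide.

By (3.4), $(\eta,\beta)$ is the backward process with terminal value $\zeta$ and
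$$\begin{aligned}e&=\mathbf A\eta+\mathbf Lv+f+\mathbf{NM}p+\iota\boldsymbol\Upsilon(\mathbf Q\eta+\mathbf Sv+q)\\&=\mathbf A\eta+\iota\boldsymbol\Upsilon(\mathbf Q\eta+q)+\mathbf N(\bar\beta-\mathbf Mh)+f .\end{aligned}$$
This is (3.10). Every step is reversible. ∎

**Proposition 3.3.** *Under A1–A3, the solution of Proposition 3.1 satisfies $\boldsymbol\Upsilon(s)=\mathcal V_s$. It is the smallest regular solution and the unique stabilizing solution.*

*Proof.* By (2.13) and Proposition 3.2, every regular solution satisfies $\boldsymbol\Upsilon(s)-\mathcal V_s\ge0$. For the solution of Proposition 3.1, (3.5) shows that this nonnegative operator annihilates each chaos. It is therefore zero.

The operator $\boldsymbol\Upsilon(s)$ determines $\widetilde\Upsilon(s)$, and it determines $\Upsilon(s)$ when $s>0$. Minimality follows, with $s=0$ covered by continuity.

Let $\mathcal K_s$ now denote the operator associated with the pair (3.3). We show that it is bounded below and has dense range.

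Suppose $\mathcal K_s(a,c)=(a_0,c_0)$. Choose $x=0$, $\zeta=0$ and
$$\rho=-(c_0,0)-\mathbf R(\Upsilon c_0,0),\qquad q=\mathbf{SM}\rho-a_0,\qquad f=\mathbf{NM}\rho-\iota\boldsymbol\Upsilon q .$$
Lemma 3.1(i) gives $-(I-\mathbf{RM})\rho=(c_0,0)$. Hence $(\eta,\beta)=0$ and the forward process with data $(0,a,c)$ solve (3.10)–(3.11). Lemmas 3.2 and 2.3 yield
$$\|(a,c)\|\le K\|\mathcal K_s(a,c)\|.$$

Next, solve the optimality system on $[t,T]$ with $x\in L^2(\mathcal F_t;H)$ as the only nonzero datum. Restricting to $[r,T]$ gives $Y(r)=\mathcal V_rX(r)=\boldsymbol\Upsilon(r)X(r)$. Thus $\eta=0$, and $\beta=0$ by Lemma 2.1(ii). So this process $X$ satisfies
$$a=-\mathbf A_\Upsilon^*\xi,\qquad c=-\mathbf C_\Upsilon^*\xi .$$
If $\mathcal K_s^*(\eta',\beta')=0$, then (2.5), applied to $X$ and $\eta'$, gives $\mathbb E\langle x,\eta'(t)\rangle=0$ for all $t\ge s$ and all $x$. Hence $\eta'=0$ and $\beta'=0$. Thus $\mathcal K_s$ has dense range, and the solution is stabilizing.

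Finally, take any stabilizing solution. If $x$ is the only nonzero datum, (3.10) forces $\eta=0$. Then (3.12) gives $\mathcal V_s=\boldsymbol\Upsilon(s)$, which proves uniqueness. ∎

**Theorem 3.2.** *Let A1–A3 hold and let $(\Upsilon,\widetilde\Upsilon)$ be the stabilizing solution. Then $J$ is uniformly convex if and only if*
$$I+\widetilde\Upsilon(0)^{1/2}G\,\widetilde\Upsilon(0)^{1/2}\gg0.\tag{3.13}$$
*In this case, let $(\eta,\beta)$ solve (3.10) on $[0,T]$, and let $X$ solve (3.11) with*
$$X(0)=x=-\big(I+G\widetilde\Upsilon(0)\big)^{-1}\big(G\eta(0)+g\big).$$
*The unique optimal triple of Problem (BLQ) is (3.12), and*
$$\begin{aligned}2\min J={}&\langle g,\eta(0)+\widetilde\Upsilon(0)x\rangle-\langle x,\eta(0)\rangle+\mathcal Q_0(\eta,\bar\beta)\\&+2\langle q,\eta\rangle_0+2\langle\rho,\bar\beta\rangle_0-\langle\mathbf Mh,h\rangle_0 .\end{aligned}\tag{3.14}$$

*Proof.* Put $\Lambda=\mathcal T_0\mathcal R_0^{-1/2}$, so that $\Lambda\Lambda^*=\widetilde\Upsilon(0)$. Uniform convexity means $I+\Lambda^*G\Lambda\gg0$. The operators $\Lambda^*G\Lambda$, $G\widetilde\Upsilon(0)$ and $\widetilde\Upsilon(0)^{1/2}G\widetilde\Upsilon(0)^{1/2}$ have the same nonzero spectrum. This proves the criterion (3.13) and shows that $x$ is well defined.

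By Lemma 3.2, (3.12) solves the optimality system, and $x=-GY(0)-g$. By Lemma 2.3, $u$ is a critical point of $J$, and hence its unique minimizer.

Applying (2.5) to $X$ and $Y$, and then to $X$ and $\eta$, gives
$$2J=\langle g,Y(0)\rangle-\mathbb E\langle X(T),\zeta\rangle+\langle\xi,f\rangle_0+\langle q,Y\rangle_0+\langle\rho,v\rangle_0,$$
$$\begin{aligned}\mathbb E\langle X(T),\zeta\rangle={}&\langle x,\eta(0)\rangle+\langle\xi,f\rangle_0+\langle\boldsymbol\Upsilon X,q\rangle_0-\langle\mathbf N^*\xi,\mathbf Mh\rangle_0\\&-\langle\mathbf Q\eta+\mathbf Sv+q,\eta\rangle_0-\langle\mathbf S^*\eta+\mathbf Rv+\rho,\bar\beta\rangle_0 .\end{aligned}$$
Substitute the second identity into the first. The terms containing $v$ add up to
$$\langle h,v\rangle_0=\langle h,\bar\beta\rangle_0-\langle\mathbf Mh,\mathbf N^*\xi+h\rangle_0,$$
and (3.14) follows. ∎

## 4. Sufficiency of the Riccati equations

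*Proof of Theorem 3.1.* Proposition 3.3 gives (a)⇒(b) and the final assertions. Assumption A3 persists when $R_{22}$ and $\widetilde R_{22}$ are decreased by $\varepsilon I$ with $\varepsilon<\alpha$. So Proposition 3.1 gives (a)⇒(c).

If (c) holds, apply Proposition 3.2 to the modified weights, with $x=0$. This gives $\mathcal R_s\ge\varepsilon I$, which is (a).

If (b) holds, Proposition 3.2 gives $\mathcal R_s\ge0$. Let $\rho=(0,\rho_2)$ be the only nonzero datum. By Lemma 2.3, the optimality system is equivalent to $\mathcal R_su=-\rho_2$. By Lemma 3.2 and the stabilizing property, it has a unique solution, and $\|u\|\le K\|\rho_2\|$. Hence $\mathcal R_s\ge K^{-1}I$. ∎

Adapting a term from [22], we say that a coefficient mapping into $E$ has *zero class* if, for every $\theta>0$, it satisfies (2.9) in place of $C$ for some $\delta>0$.

**Corollary 4.1.** *Let A1–A2 hold. Suppose that $C$ has zero class, and that either $R_{12}=0$ or $B$ has zero class. Then A3 holds if and only if (3.2) has a regular solution, and this solution is unique.*

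*Proof.* Zero class is preserved by sums and by right multiplication with coefficients, and $\iota$ has zero class. We have $N(\Upsilon)=(C+\iota\Upsilon S_1,\,B+\iota\Upsilon S_2)$. If $R_{12}=0$, only the first block enters $C_\Upsilon$.

In either case, therefore, $C_\Upsilon$ has zero class. By Lemma 2.2 every regular solution is stabilizing, and Theorem 3.1 applies. ∎

In particular, the corollary allows any admissible boundary control, provided that $Z$ acts boundedly and $R_{12}=0$.

We now suppose that only the generator is unbounded, so that $E=H$ and $D=\iota=I$. Then $(\mathbf A,\mathbf C)$ is well posed by Lemma 2.2. Fix $\lambda$ with $R_{11}\le\lambda I$. Let $\Phi$ be the strongly continuous solution of the linear Volterra equation
$$\Phi(t)=-\lambda\mathbb T(t)^*\mathbb T(t)-\int_0^t\mathbb T(t-r)^*(Q+\Phi A+A^*\Phi)(r)\,\mathbb T(t-r)\,dr .$$
Define $\widetilde\Phi$ in the same way from $\widetilde Q$ and $\widetilde A$, with first term $-\mathbb T(t)^*G\,\mathbb T(t)$.

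Let $J^\Phi$ be the cost obtained by setting $G=Q=\widetilde Q=0$ and replacing $S,\widetilde S,R_{11},\widetilde R_{11},q$ by
$$S+\Phi L,\qquad\widetilde S+\widetilde\Phi\widetilde L,\qquad R_{11}+\Phi,\qquad\widetilde R_{11}+\Phi,\qquad q+\boldsymbol\Phi f .$$

**Theorem 4.1.** *Let A1–A2 hold with $D=I$. Then*
$$J(\zeta;u)=J^\Phi(\zeta;u)-\tfrac12\mathbb E\langle\boldsymbol\Phi(T)\zeta,\zeta\rangle.\tag{4.1}$$
*The functional $J$ is uniformly convex if and only if (3.2), with the weights of $J^\Phi$, has a regular solution. This solution is then unique, and Theorem 3.2 applied to $J^\Phi$ solves Problem (BLQ).*

*Proof.* For fixed $r$, the process $t\mapsto\mathbb T(t-r)Y(t)$ has differential $\mathbb T(t-r)(e\,dt+Z\,dW)$. Apply Itô's formula and Fubini's theorem as in Lemma 2.1, to $Y-\mathbb EY$ and to $\mathbb EY$. Since $Y(0)=\mathbb EY(0)$, we obtain
$$\mathbb E\langle\boldsymbol\Phi(T)\zeta,\zeta\rangle+\langle GY(0),Y(0)\rangle+\langle\mathbf QY,Y\rangle_0=2\langle\boldsymbol\Phi Y,\mathbf Lv+f\rangle_0+\langle\Phi Z,Z\rangle_0 .$$
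This is (4.1).

If $J^\Phi$ satisfies A3, then $J$ is uniformly convex by (4.1). By Corollary 4.1, it remains to prove the converse. So assume $\mathcal Q_0^\Phi\ge\alpha\|u\|^2$ for homogeneous pairs on $[0,T]$, and fix $s>0$.

Let $\vartheta_0=1,\vartheta_1,\dots$ be an orthonormal basis of $L^2(\mathcal F_s)$. A homogeneous pair on $[s,T]$ expands as $\sum_i\vartheta_i(Y_i,v_i)$, where $(Y_i,v_i)$ is adapted to the increments of $W$ after $s$. By independence, each term is a homogeneous pair, and both the costs and the squared norms add. For $i\ge1$, we may replace $\vartheta_i$ by any centred unit vector of $L^2(\mathcal F_s)$ without changing these properties or values. It is therefore enough to treat one term.

For $i=0$, extend the control by zero to $[0,s]$. On that interval the state is deterministic and $v=0$, so the added cost is zero. The required inequality follows.

For $i\ge1$, let $y$ be the mild solution of $\dot y=(A_0+A)y$ on $[0,s]$ with the deterministic terminal value $Y_i(s)$. For $2\varepsilon<s$, put
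$$\phi=\varepsilon^{-1/2}\operatorname{sgn}(W_1(\varepsilon))1_{(\varepsilon,2\varepsilon]},\qquad m(t)=\int_0^t\phi\,dW_1 .$$
Replace $\vartheta_i$ by $m(s)$, and extend the pair to $[0,s]$ by
$$Y=my,\qquad Z=(\phi y,0,\dots),\qquad u=0 .$$
All these processes are centred, and their norms are bounded independently of $\varepsilon$. They solve (2.10) with $f=-1_{[0,s]}CZ$, and $\int_0^T\|f(t)\|dt=O(\sqrt\varepsilon)$.

Because $\xi=X$, solutions of (2.8) with $x=0$ satisfy
$$|\langle\xi,f\rangle_0|\le K\|(a_0,c_0)\|\int_0^T\|f(t)\|dt .$$
By (2.5), the extended pair is therefore within $O(\sqrt\varepsilon)$ of the homogeneous pair with the same control.

Its cost on $[0,s]$ is at most
$$O(\sqrt\varepsilon)+\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\langle(\lambda I+\Phi)y,y\rangle dt .$$
This tends to zero, since $\Phi(0)=-\lambda I$. Hence $\mathcal Q_s^\Phi\ge\alpha\|u\|^2$ for this term as well. ∎

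## 5. Examples

The first example concerns the statement in [10]. The other two show that the additional conditions for unbounded $D$ cannot be removed. In all three, $W$ is scalar and unspecified data are zero.

**Example 5.1.** Let $H=U=\mathbb R$, $dY=u\,dt+Z\,dW$, and
$$J=\frac12\mathbb E\int_0^T\big(2Yu-2\,\mathbb EY\,\mathbb Eu+Z^2+u^2\big)dt .$$
If $\zeta=0$, the variance of $Y$ vanishes at $0$ and at $T$. Its derivative is $2\operatorname{Cov}(Y,u)+\mathbb EZ^2$. Hence $J(0;u)=\frac12\|u\|^2$, and all hypotheses of [10, Theorem 3.3] hold.

However, the first Riccati equation is $\dot\Upsilon+(1+\Upsilon)^2=0$ with $\Upsilon(T)=0$. Its solution
$$\Upsilon(t)=\frac{T-t}{1-(T-t)}$$
blows up in $[0,T]$ when $T\ge1$. So that theorem is false as stated. The proof of [10, Proposition 3.1] uses a nonzero centred $\mathcal F_0$-measurable initial value, and the Brownian filtration contains none.

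In Theorem 4.1 we may take $\lambda=1$. Then $\Phi=-1$ and $\widetilde\Phi=0$, and the modified system has the regular solution $\Upsilon=\widetilde\Upsilon=T-t$.

**Example 5.2.** Let $H=U=L^2(\mathbb R/2\pi\mathbb Z)$, $0<\gamma<1$, $\widehat\gamma\in\mathbb R$ and $r>0$. Consider
$$dY=\big(-\tfrac12\partial_x^2Y+\gamma\,\partial_xZ+\widehat\gamma\,\partial_x\mathbb EZ+\partial_xu\big)dt+Z\,dW,\qquad J=\tfrac12\big(\|u\|^2-r\|Z\|^2\big).$$
Here $D=(I,\partial_x)$ and $\int_0^\infty|\partial_x\mathbb T(t)y|^2dt\le|y|^2$. So A1 holds by Lemma 2.2 with $\theta=\gamma$.

Put $r_*=(1-\gamma)^2$. We claim that, for every $T>0$,

- (3.2) has a regular solution if and only if $r\le r_*$;
- $J$ is uniformly convex if and only if $r<r_*$.

On the span of $\cos kx$ and $\sin kx$, the Riccati equations give $\Upsilon(t)=\sigma(k^2(T-t))I$ and $\widetilde\Upsilon(t)=\widetilde\sigma(k^2(T-t))I$, where
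$$\sigma'=1-\sigma+\frac{\gamma^2\sigma}{1-r\sigma},\qquad\widetilde\sigma'=1-\widetilde\sigma+\frac{(\gamma+\widehat\gamma)^2\sigma}{1-r\sigma},\qquad\sigma(0)=\widetilde\sigma(0)=0 .$$

If $r\le r_*$, the first right side is nonpositive at $\sigma=1/(1-\gamma)$. Hence $0\le\sigma\le1/(1-\gamma)$, $1-r\sigma\ge\gamma$, and $\widetilde\sigma$ is bounded and nonnegative. The direct sum over $k$ is a regular solution. Proposition 3.2, with $r=r_*$, then gives $r_*\|Z\|^2\le\|u\|^2$ for homogeneous pairs.

If $r>r_*$, the Cauchy–Schwarz inequality gives
$$\frac1\sigma+\frac{\gamma^2}{1-r\sigma}\ge(\sqrt r+\gamma)^2>1\qquad(0<\sigma<1/r).$$
So $\sigma'/\sigma$ is bounded below by a positive constant, and $\sigma$ reaches $1/r$ in finite time. For large $k$, the problem restricted to the $k$-th mode therefore has no regular solution. By Theorem 4.1 with $\lambda=0$, it is not uniformly convex.

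It follows that $\sup\|Z\|^2/\|u\|^2=1/r_*$ over nonzero homogeneous pairs. This proves the second claim. For $r>r_*$ the cost is not even convex, so Proposition 3.2 completes the first.

At $r=r_*$, a regular solution exists although $J$ is not uniformly convex. Thus "stabilizing" cannot be removed from Theorem 3.1(b).

**Example 5.3.** Let $H=L^2(0,\infty)$, let $\mathbb T$ be the right shift, and let $U=\mathbb R$. Take $E=H\times\mathbb R$, $D^*y=(y,y(0))$ and $Bu=(0,u)$. This is a backward transport equation controlled at the boundary. The map
$$u\mapsto\Psi_t^*Bu=u(t+\cdot)1_{(0,T-t)}$$
is an isometry from $L^2(t,T)$ into $H$.

For $R_{22}=1$ and $R_{11}=rI$, (3.2) forces $\Upsilon(t)=\widetilde\Upsilon(t)$ to be the orthogonal projection onto $L^2(0,T-t)$. By Corollary 4.1, A3 holds exactly when $r>-1$.

Now take $G=I$, $R_{11}=I$ and $R_{22}=0$. Write $u(\tau)=\mathbb Eu(\tau)+\int_0^\tau k(\tau,t)\,dW(t)$. For $\zeta=0$, (2.5) gives
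$$Y(0)=-\Psi_0^*B\,\mathbb Eu,\qquad Z(t)=-\Psi_t^*Bk(\cdot,t).$$
Hence $2J(0;u)=\|\mathbb Eu\|^2+\|u-\mathbb Eu\|^2=\|u\|^2$, and $J$ is uniformly convex.

Nevertheless, no regular solution exists, because $R_{22}=0$. This remains so after any change of weights that preserves $R_{22}$. Theorem 4.1 therefore does not extend to all admissible $D$.

## 6. Conclusion

For well-posed mean-field backward evolution equations with deterministic coefficients, admissible input operators and bounded weights, a regular stabilizing Riccati solution exists exactly when the running cost is uniformly convex on all intervals $[s,T]$, with a common constant. Under (3.13), this solution gives the optimal control and cost. If only the generator is unbounded, the criterion applies to uniform convexity on $[0,T]$ after a change of weights.

For unbounded inputs, the theory does not cover uniformly convex costs that violate A3, such as the second cost in Example 5.3. Finding a replacement for the Riccati equations in that case remains open.
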